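# Estimating Average Treatment Effects with Double-Index Adjustment: The Sharp Range of Dimension and Sparsity

Claude

*Autonomous unpublished manuscript*

**Summary.** The double-index propensity score of Cheng, Chakrabortty, Ananthakrishnan and Cai adjusts for confounding through the linear predictors of two working models. Their estimator is asymptotically linear with $p=n^\nu$ covariates, $\nu<1$, if the number of nonzero slopes stays fixed. We determine how quickly this number, $n^\sigma$, can grow. Suppose the regressions on the two predictors have $q\ge3$ derivatives. If $\nu<1-1/(2q)$, a bias-corrected estimator of the same target is uniformly asymptotically linear, doubly robust and locally efficient with no sparsity at all. For larger $\nu$, these properties hold when $\sigma$ lies below an explicit staircase with infinitely many steps, which descends from $1-1/(2q)$ to $q/(q+1)$. Above the staircase no estimator is uniformly root-$n$ consistent, even with standard Gaussian covariates. Neither consistent variable selection nor a smooth density for the predictors is required.

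## 1. Introduction

Observational databases often record more potential confounders than can be handled nonparametrically. One remedy is to reduce the covariates to two indices, from a working propensity score (PS) model and a working outcome model, and then adjust for both by smoothing. Cheng et al. (2020) developed this idea as the double-index propensity score (DiPS). Their Theorem 1 gives an asymptotically linear expansion whether or not the working models are correct. It assumes fixed sparsity and rests on the oracle property of the adaptive LASSO. They suggest that sparsity $o(n^{1/3})$ might be allowed, and they leave uniform inference open.

We find the range of dimension and sparsity in which such an expansion is possible, apart from its boundary. Two examples show its size when $q=4$. Completely dense working models are allowed for $p\le n^{7/8-c}$, for any $c>0$. Sparsity $n^{4/5-c}$ is allowed for every $\nu<1$. Neither exponent can be increased. The indices may be estimated at a rate barely faster than $n^{-1/(4q)}$, in place of the familiar $n^{-1/4}$.

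Later work on doubly robust (DR) inference has mostly reached sparsity $o(\sqrt n/\log p)$. This includes Tan (2020), Wang and Shah (2024), and Liu, Wang and Wang (2024), who need only one correct sparse model with a known link. Calibrating or smoothing fitted nuisance functions (van der Laan, Luedtke and Carone, 2024; Bonvini et al., 2024) and adversarial balancing (Gu et al., 2026) leave a squared first-stage error, which again restricts sparsity to below $\sqrt n$. Several of these results allow $p\gg n$, so they are not special cases of ours. For parametric Z-estimators, Lin et al. (2024) reach dimension $n^{2/3}$ with the jackknife. For a *known* $q$-smooth functional of a parameter, the threshold is $n^{1-1/q}$ (Koltchinskii and Li, 2023; see also Chang and Kuchibhotla, 2026). Here the functional is unknown, and smoothness is assumed only along the limiting indices.

Our construction uses several earlier ideas. Taylor expansions evaluated at independent estimates are taken from Koltchinskii and Li (2023), and fitting two nuisance functions on separate samples from Newey and Robins (2018). The influence function has the form found by Hahn and Ridder (2013) for generated regressors. The lower bound combines random bumps (Robins et al., 2009), moment matching along a hidden direction (Diakonikolas, Kane and Stewart, 2017), and a second-moment bound on overlaps in the spirit of Banks et al. (2018).

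Section 2 defines the estimator. Section 3 gives its properties and the lower bound, Section 4 treats confidence intervals, and Section 5 discusses limitations. Conditions and proofs are in the appendices.

## 2. Method

### 2.1 Notations and Problem Setup

We observe $n$ independent copies of $Z=(Y,T,X)$, with binary treatment $T$ and covariates $X\in\mathbb R^p$. Write $\pi_k(x)=P(T=k\mid X=x)$ and $\mu_k(x)=E(Y\mid X=x,T=k)$. Under consistency, positivity and no unmeasured confounding, the average treatment effect (ATE) is
$$\Delta=E\{\mu_1(X)-\mu_0(X)\}.$$
The symbol $|\cdot|$ denotes the Euclidean norm of a vector or array, and $\nabla^jg$ is the array of $j$th derivatives of $g$.

### 2.2 Working Models for Nuisance Functions

Let $\vec X=(1,X^\top)^\top$. A working model is a triple $(B,Y^\circ,\Lambda)$. For the PS it is $(1,T,\mathrm{expit})$. For the outcome in arm $k$ it is $(I(T=k),Y,\Lambda)$, where $\Lambda$ is the identity or expit. The least false parameter $b$ solves
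$$E[B\vec X\{Y^\circ-\Lambda(b^\top\vec X)\}]=0.$$
Its information matrix and influence function are
$$\Sigma=E\{B\Lambda'(b^\top\vec X)\vec X\vec X^\top\},\qquad \iota=\Sigma^{-1}B\vec X\{Y^\circ-\Lambda(b^\top\vec X)\}.$$
Denote the slope parts of $b$ by $\bar\alpha$ and $\bar\beta_k$, and those of $\iota$ by $\Psi$ and $\Upsilon_k$.

Fix an arm $k$. Put $A=I(T=k)$, $\Theta=(\bar\alpha,\bar\beta_k)$ and $S=\Theta^\top X\in\mathbb R^2$, and let
$$w(z)=1/P(A=1\mid S=z),\qquad m(z)=E(Y\mid S=z,A=1).$$
The targets in Theorem 1 of Cheng et al. (2020) are
$$\bar\mu_k=E\{Aw(S)Y\}=E\{m(S)\},\qquad \bar\Delta=\bar\mu_1-\bar\mu_0 .$$

For $0\le\sigma\le\nu<1$, let $\mathcal M(\nu,\sigma)$ contain the laws satisfying Appendix A for which $p\le n^\nu$ and each of $\bar\alpha,\bar\beta_0,\bar\beta_1$ has at most $n^\sigma$ nonzero entries. Taking $\sigma=\nu$ imposes no sparsity. Both working models may be wrong.

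### 2.3 Bias-Corrected Double-Index Estimator

Define
$$\nu_*=1-\frac1{2q},\qquad \nu_j=\nu_*\Big(1+\frac1{2j}\Big),\qquad \sigma_j=\nu_*-\frac{q-1}{2q(j+1)} .$$
Then $\nu_j\downarrow\nu_*$ and $\sigma_j\uparrow\nu_*$. Also $\nu_{q-1}>1$ and $\sigma_q=q/(q+1)$. Suppose that
$$\nu<\nu_{J-1}\quad\text{and}\quad\sigma<\sigma_J\qquad\text{for some integer }J\ge q.\tag{1}$$
By enlarging the model we may assume $\sigma\ge1/2$. Set
$$\epsilon=n^{-(1-\sigma)/2},\qquad\zeta=n^{-(1-\nu)/2},\qquad h=n^{-1/(4q)-\kappa},\qquad\lambda=h^{2q}.$$
The small constant $\kappa>0$ and the large integers $r_1,r_2,J_1$ used below depend only on $(q,\nu,\sigma,J)$. They are chosen in Appendix B.

We set aside $O(\log^2n)$ disjoint batches of size $N=\lfloor n/\log^3n\rfloor$. The remaining $n-o(n)$ observations form the *main sample*, which is shared by the two arms. Unless stated otherwise, $\mathbb P$ is an average over a new batch. If a required inverse does not exist, the estimate is set to zero.

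**Step 1: the indices.** For each working model, obtain $b_0$ on one batch by averaged stochastic gradient descent for the negative log-likelihood, projected on $|b|\le M$. Put $\widehat\Sigma=\mathbb P\{B\Lambda'(b_0^\top\vec X)\vec X\vec X^\top\}$.

A level-0 correction is the zero vector. Given $r_1$ corrections $d_1,\dots,d_{r_1}$ of level $t$, built on disjoint batches, a correction of level $t+1$ is
$$d=d_1+\widehat\Sigma^{-1}\,\mathbb P\Big[B\vec X\Big\{Y^\circ-\sum_{i=0}^{r_1}\frac{\Lambda^{(i)}(b_0^\top\vec X)}{i!}\prod_{l=1}^id_l^\top\vec X\Big\}\Big].\tag{2}$$
A *copy* $\widehat\Theta$ consists of the slopes of $b_0+d$ at level $r_1$ for the two working models, computed on the same batches. The batch used at the top level is its *leading batch*, with average $\mathbb P_{\rm lead}$.

Take the entrywise median of $\lceil\log^2n\rceil$ copies. In each column keep the $\min(p,\lfloor n^\sigma\rfloor)$ entries of largest magnitude. Call the result $\check\Theta$, and write $\check S=\check\Theta^\top X$ and $\delta=\Theta-\check\Theta$.

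**Step 2: moments at the unknown indices.** Let $\mathcal T$ be the real trigonometric polynomials on $\mathbb R^2$ with period $4\log^2n$ in each coordinate and angular frequencies of length at most $2/h$. Let $\mathcal T_1$ be those with frequencies at most $1/h$. Write $\|g\|_2$ for the $L_2$ norm over a period cell, and $\|g\|_H^2=\|g\|_2^2+\|\nabla^qg\|_2^2$.

For $W\in\{1,A,AY\}$ we estimate $L_W(g)=E\{Wg(S)\}$ on $\mathcal T$. Its Taylor coefficients at $\check\Theta$ are the symmetric forms
$$Q_j(g)[V_1,\dots,V_j]=E\big\{W\,\nabla^jg(\check S)[V_1^\top X,\dots,V_j^\top X]\big\},\qquad V_l\in\mathbb R^{p\times2}.$$
We estimate them on one new batch, in two different ways.

For $j<J$, let $\widehat Q_j$ be the sample average.

For $J\le j\le J_1$, let $\widehat Q_j$ be the form of least norm, linear in $g$ and symmetric multilinear in the $V_l$, that satisfies
$$\big|\widehat Q_j(g)[V^{j-i},\cdot\,]\big|\le n^\kappa c_i\|\nabla^jg\|_2\qquad(g\in\mathcal T,\ |V|\le1,\ 0\le i\le j),\tag{3}$$
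$$\big|\widehat Q_j(g)[V^j]-\mathrm{MoM}(g,V)\big|\le n^\kappa\epsilon h^{q-j}\qquad((g,V)\in\mathcal C).\tag{4}$$
Here $V^j$ means $V$ repeated $j$ times, $c_0=c_1=1$, and $c_i=n^{\nu i/4}$ for $i\ge2$. The set $\mathcal C$ is the product of minimal $1/n$-nets of $\{\|g\|_H\le1\}$ and of the matrices with $|V|\le1$ and at most $4n^\sigma$ nonzero entries. The quantity $\mathrm{MoM}(g,V)$ is the median-of-means estimate of $Q_j(g)[V^j]$ with $\lceil n^\sigma\log^2n\rceil$ groups. If the constraints are infeasible, take $\widehat Q_j=0$.

With new copies $\widehat\Theta_l$ and $\widehat\delta_l=\widehat\Theta_l-\check\Theta$, define
$$\widehat L_W(g)=\mathbb P_{\rm lead}\{Wg(\check S)\}+\sum_{j=1}^{J_1}\frac1{j!}\widehat Q_j(g)[\widehat\delta_1,\dots,\widehat\delta_j],\tag{5}$$
using the leading batch of $\widehat\Theta_1$. One computation of (5) for all three $W$ is a *run*. Different runs use disjoint batches.

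**Step 3: adjustment.** Perform a run $\widehat L^{(0)}$ and start from $\widehat m_0=0$. For $t=1,\dots,r_2$, perform a new run and put $\widehat m_t=\widehat m_{t-1}+g$, where $g\in\mathcal T_1$ solves
$$\widehat L^{(0)}_A(gf)+\lambda\langle g,f\rangle_H=\widehat L^{(t)}_{AY}(f)-\widehat L^{(t)}_A(\widehat m_{t-1}f)-\lambda\langle\widehat m_{t-1},f\rangle_H\quad\text{for all }f\in\mathcal T_1.\tag{6}$$
Let $\widehat m=\widehat m_{r_2}$. Obtain $\widehat w$ in the same way from $r_2$ further runs, with $\widehat L_1^{(t)}$ replacing $\widehat L_{AY}^{(t)}$.

Finally, perform a run whose leading batch is the main sample, and set
$$\widehat\mu_k=\widehat L_1(\widehat m)+\widehat L_{AY}(\widehat w)-\widehat L_A(\widehat w\widehat m),\qquad\widehat\Delta=\widehat\mu_1-\widehat\mu_0 .$$

## 3. Asymptotic Robustness and Efficiency Properties

Define
$$\varphi_k=m(S)+Aw(S)\{Y-m(S)\}-\bar\mu_k,$$
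$$(\mathbf u_k,\mathbf v_k)=E\Big(X\big[\{1-Aw(S)\}\nabla m(S)+A\{Y-m(S)\}\nabla w(S)\big]^\top\Big).$$

**Theorem 1.** *Suppose (1) holds. Then, for $k=0,1$ and uniformly over $\mathcal M(\nu,\sigma)$,*
$$n^{1/2}(\widehat\mu_k-\bar\mu_k)=n^{-1/2}\sum_{i=1}^n\big(\varphi_{k}+\mathbf u_k^\top\Psi+\mathbf v_k^\top\Upsilon_{k}\big)(Z_i)+o_p(1).\tag{7}$$
*In particular, (7) is attained without sparsity if $\nu<1-1/(2q)$, and for every $\nu<1$ if $\sigma<q/(q+1)$.*

*If also $\sigma<\nu_*-1/(2J)$, one may take $\widehat Q_j=0$ for $j\ge J$, and the estimator is computable in polynomial time. This covers all $\nu<\nu_*$, and all $\nu<1$ when $\sigma<1-1/q$.*

*Proof sketch.* At the true indices, smoothing costs the product of two approximation errors, which is $h^{2q}$. The $j$th Taylor term has error $n^{-1/2}\zeta^j\|\nabla^jg\|_2$ when estimated by averaging. It has error $\epsilon^{j+1}h^{q-j}\|g\|_H$ when estimated through (3)–(4). The first error depends on dimension and the second on sparsity. Condition (1) says that, at each order, at least one is small enough. The errors of $\widehat m$ and $\widehat w$ come from separate runs, so their inner product is smaller than the product of their norms. Appendix B gives the full proof.

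### 3.1 Robustness

If $\pi_k(X)$ is a function of $S$, then $w(S)=1/\pi_k(X)$. If $\mu_k(X)$ is a function of $S$, then $m(S)=\mu_k(X)$. In either case $\bar\mu_k=E\{\mu_k(X)\}$.

Thus $\widehat\Delta$ is root-$n$ consistent for the ATE when either working model is correct. More generally, in each arm it suffices that one nuisance function is an unknown function of the two indices. The other may depend on all $p$ covariates, since smoothness is required only of its regression on $S$.

### 3.2 Efficiency

If both nuisance functions depend only on $S$, the expression in square brackets defining $(\mathbf u_k,\mathbf v_k)$ has mean zero given $X$. Both loadings then vanish, and $\varphi_1-\varphi_0$ is the efficient influence function for the ATE.

Suppose only the logistic PS model is correct. Then $E\{1-Aw(S)\mid X\}=0$, $\partial_2w(S)=0$ and $A\partial_1w(S)=-Aw(S)\{T-\pi_1(X)\}$. Hence $\mathbf v_k=0$ and
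$$(0,\mathbf u_k^\top)^\top=-E[\varphi_k\vec X\{T-\pi_1(X)\}].$$
So the influence function is the residual of $\varphi_k$ after projection on all the PS scores. Theorem 2 of Cheng et al. (2020) projects only on the scores of the active covariates. Under a correct PS model, our asymptotic variance is therefore no larger than that of DiPS.

### 3.3 Sharpness

**Theorem 2.** *Let the outcome working model be linear, and let the constant $M$ of Appendix A exceed a constant depending on $q$.*

*(a) If $\nu>\nu_j$ and $\sigma>\sigma_j$ for some $j\ge q$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widetilde\Delta}\ \sup_{P\in\mathcal M(\nu,\sigma)}P\big(|\widetilde\Delta-\bar\Delta|\ge n^{-1/2+c}\big)\ge\tfrac12,$$
*where the infimum is over all estimators.*

*(b) If $\sigma>\nu_*$, the same holds over the submodel in which both nuisance functions of each arm are functions of $S$, so that $\bar\Delta=\Delta$.*

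*Both statements hold even if $X\sim N(0,I_p)$ is known.*

For $\nu_J<\nu<\min(\nu_{J-1},1)$, the two theorems show that the critical sparsity exponent is exactly $\sigma_J$. Table 1 lists the first steps.

**Table 1.** Critical sparsity exponents for $q=4$.

| Dimension exponent | Critical $\sigma$ |
|---|---|
| $63/64<\nu<1$ | $4/5$ |
| $77/80<\nu<63/64$ | $13/16$ |
| $91/96<\nu<77/80$ | $23/28$ |
| $\nu\downarrow7/8$ | increases to $7/8$ |
| $\nu<7/8$ | no sparsity needed |

## 4. Inference by Sample Splitting

The loadings need not be estimated. Following Ibragimov and Müller (2010), split the data into a fixed number $K\ge2$ of equal parts and compute $\widehat\Delta$ on each. Because the inequalities in (1) are strict, Theorem 1 applies to every part with slightly larger exponents. The average of the $K$ estimates has the same expansion as $\widehat\Delta$.

The influence function has uniformly bounded fourth moments. If its variance is bounded away from zero, the $K$ estimates are independent and uniformly asymptotically normal. Their usual $t_{K-1}$ interval is then uniformly asymptotically valid for $\bar\Delta$.

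## 5. Discussion

Double-index adjustment supports root-$n$ inference far beyond fixed sparsity. The boundary is a staircase because each Taylor order can be controlled either by moderate dimension or by sparsity. Failure requires a single order at which both controls break down.

The result has limitations. We do not decide points on the staircase itself. Its intermediate steps are shown to be sharp for $\bar\Delta$ over the full model, while Theorem 2(b) establishes only the threshold $\nu_*$ under correct dimension reduction. Our estimator is augmented, whereas DiPS uses weighting alone, and it takes $q$, $M$ and the exponents as inputs. The constraints (4) are exponentially many, and we do not know whether the entire region is attainable in polynomial time. The number of batches is large, and we make no claim about finite-sample performance.

## Appendix A: Regularity Conditions

The integer $q\ge3$ and the constant $M$ are fixed. The following hold for both arms.

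(i) $E\exp(|Y|/M)\le2$, $E\exp(|v^\top X|/M)\le2$ for all unit vectors $v$, and $\pi_k\ge1/M$.

(ii) Each least false parameter exists, with $|b|\le M$ and $\Sigma\succeq I/M$.

(iii) $S$ has a density bounded by $M$.

(iv) $m$ and $w$ have versions in $C^q(\mathbb R^2)$ whose derivatives of orders $0,\dots,q$ are bounded at $z$ by $M(1+|z|)^M$.

Compared with Cheng et al. (2020), we add uniform tail bounds and fix the working links. We drop compact support, the lower bound and smoothness conditions on the density of $S$, and differentiability of the conditional moments of $X$ and $XY$.

## Appendix B: Derivations of Theorems 1 and 2

Write $a\prec b$ if $|a|\le n^\varepsilon b$ with probability tending to one for every $\varepsilon>0$. Write $a\ll b$ if $|a|\le n^{-c}b$ with probability tending to one for some $c>0$ not depending on $M$. For deterministic quantities, the inequalities are to hold for large $n$. All statements are uniform over the model, and $C$ denotes constants free of $n$.

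Choose $\kappa>0$ so that
$$\begin{gathered}\epsilon\ll h,\qquad n^\kappa\epsilon^{J+1}h^{q-J}\ll\lambda,\qquad n^{-1/2}\zeta^jh^{q-j-1/2}\ll\lambda\quad(q\le j<J),\\ n^{\kappa-1/2}\zeta\ll\lambda,\qquad n^{-1/2}h^{2/5}\ll\lambda,\qquad h^{-2}\ll n^{1/2}.\end{gathered}\tag{8}$$
At $\kappa=0$, the first three relations say $\sigma<\nu_*$, $\sigma<\sigma_J$ and $\nu<\nu_j$, and the others are immediate. So (1) gives (8) for small $\kappa$. Note that $\lambda\ll n^{-1/2}$. Put $\varrho=\zeta^{1/3}$. Choose $r_1$ and $J_1\ge J$ so that $\varrho^{r_1}\le1/n$ and $(\epsilon/h)^{J_1}\le1/n$.

We use three standard facts.

- For a convex risk on a ball of radius $M$, with unbiased gradients of second moment at most $G^2$, $N$ steps of averaged projected stochastic gradient descent with step size $M/(G\sqrt N)$ have expected excess risk at most $CMG/\sqrt N$ (Nemirovski et al., 2009).
- An average of $N$ iid positive semidefinite matrices of size at most $n$, with norms at most $K$ and bounded mean, has operator-norm error $\prec(K/N)^{1/2}+K/N$ (Tropp, 2012).
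- If each of $k$ independent estimates has error at most $t$ with probability at least $3/4$, their median has error at most $t$ with probability at least $1-e^{-k/8}$, by Hoeffding's inequality.

### Supporting Lemmas

Lemma 1 treats Step 1. Lemmas 2 and 3 collect analytic bounds. Lemma 4 decomposes the error of a run, and Lemma 5 expresses that error in the norm suited to Step 3.

**Lemma 1.** *With probability tending to one, $|\delta|\le\epsilon\log^2n$ and, conditionally on $b_0$, $\widehat\Sigma$ and $\check\Theta$, every further copy satisfies, for all $V\in\mathbb R^{p\times 2}$,*
$$E\langle V,\widehat\Theta-\Theta-\mathbb P_{\rm lead}(\Psi,\Upsilon_k)\rangle^2\le C\varrho^2|V|^2/N,\qquad E\langle V,\widehat\Theta-\Theta\rangle^2\le C|V|^2/N.\tag{9}$$

*Proof.* The stochastic gradients have second moment $O(p)$, so $b_0$ has excess risk $\prec\zeta$. The risk is convex. Its Hessian is at least $I/M$ at $b$ and is Lipschitz by (i). Hence $|b_0-b|\prec\zeta^{1/2}$. Truncating at $|\vec X|^2\le p\log^4n$ in the matrix bound gives $\|\widehat\Sigma-\Sigma\|\prec\zeta^{1/2}$. Condition on both errors being at most $\varrho$.

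We show by induction on the level that $|Ed|\le C\varrho$ and $\operatorname{Cov}(d)\preceq CI/N$. These imply $E|d|^2\le C\varrho^2$.

Let $\bar d$ be the common mean of the inputs to (2), and let $d_*=b-b_0$. By independence, averaging the sum in (2) over the inputs gives the Taylor polynomial of $\Lambda\{(b_0+\bar d)^\top\vec X\}$. The estimating equation for $b$ therefore yields
$$Ed-d_*=(I-\widehat\Sigma^{-1}\Sigma)(\bar d-d_*)+O(|\bar d-d_*|^2+|\bar d|^{r_1+1}).$$
Thus $|Ed-d_*|\le C\varrho|\bar d-d_*|+C\varrho^{r_1+1}$. At level $r_1$ the bias is at most $C\varrho/n$.

The conditional mean of $d$ given its inputs is affine in each input. Its Jacobian in $d_1$ is $I-\widehat\Sigma^{-1}\Sigma+O(\varrho)$ plus terms bounded by nonempty products of the other $|d_l|$. Its other Jacobians consist only of such terms. Each has mean squared operator norm $O(\varrho^2)$. By the Efron–Stein inequality, this conditional mean has covariance at most $C\varrho^2I/N$.

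The remaining part of $d$ is a centered batch average. Replacing $\widehat\Sigma$ by $\Sigma$ and the Taylor sum by $\Lambda(b^\top\vec X)$ turns it into $\mathbb P\iota$. By (i), the change has covariance at most $C\varrho^2I/N$. This completes the induction and proves (9), also for a larger leading batch.

By (9), all entrywise medians have error at most $CN^{-1/2}$ with probability tending to one. A true nonzero entry is discarded only if a true zero is kept, and it then has magnitude at most $2CN^{-1/2}$. Hence $|\delta|\le C(n^\sigma/N)^{1/2}$. ∎

Until the proof of Theorem 2 we condition as in Lemma 1, so different runs are independent. The matrix $\delta$ has at most $4n^\sigma$ nonzero entries.

For a bounded array-valued function $G$, put
$$\|G\|_0^2=E|G(\check S)|^2+n^{-2}\sup|G|^2 .$$
The variables $W$, $|X|/\sqrt p$ and $|V^\top X|/|V|$ are uniformly sub-exponential. If $\Pi$ is a product of boundedly many of their absolute values, truncating each at $\log^2n$ gives
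$$E\{|G(\check S)|^2\,\Pi\}\prec\|G\|_0^2.\tag{10}$$
The same argument applies with $S$ in place of $\check S$.

**Lemma 2.** *We have $\dim\mathcal T\prec h^{-2}$, and the following hold.*

*(a) $\|\nabla^ig\|_2\le Ch^{-(i-q)_+}\|g\|_H$ on $\mathcal T$, and $\|fg\|_H\prec\|f\|_H\|g\|_H$ on $\mathcal T_1$.*

*(b) If $F=(f_a)$ is orthonormal for a Hilbert norm on a subspace of $\mathcal T$ that dominates $\|\cdot\|_H$, then $\sup|\nabla^iF|\prec h^{-(i+1-q)_+}$.*

*(c) $\|g\|_0\prec\|g\|_2$ on $\mathcal T$.*

*Proof.* The dimension bound counts frequencies. Part (a) follows from Parseval's identity and the Sobolev algebra inequality, which holds in two dimensions since $q>1$.

For (b), $\sum_a\{\partial^\alpha f_a(z)\}^2$ is at most the squared $H$-dual norm of $f\mapsto\partial^\alpha f(z)$. For $|\alpha|=i$, the Fourier basis shows that this is
$$\prec\int_0^{2/h}\frac{t^{2i+1}}{1+t^{2q}}\,dt\prec h^{-2(i+1-q)_+}.$$

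For (c), note that $\sup|g|\prec h^{-1}\|g\|_2$ and $\|\nabla^ig\|_2\le(2/h)^i\|g\|_2$. Also $P(|S|>\log^2n)$ is smaller than every power of $1/n$. Expand $g(\check S)$ around $S$ to order $J_1$. By (iii) and (10), the $i$th term has $L_2(P)$ norm $\prec(\epsilon/h)^i\|g\|_2$. The remainder has norm $\prec h^{-1}(\epsilon/h)^{J_1+1}\|g\|_2$. ∎

**Lemma 3.** *Let $F$ be a vector-valued $C^2$ function with $\sup(|\nabla F|+|\nabla^2F|)\prec1$. If $E|F(S)|^2\prec t^{10}$, where $1/n\le t\le1$, then $E|\nabla F(S)|^2\prec t^2$.*

*Proof.* Let $K\ge1$ bound both derivatives, with $K\prec1$. Put $\mathcal A=\{|F|\le t^4,\ |\partial_1F|\ge t\}$. If two points of $\mathcal A$ lie on a horizontal line at distance $x\le t/K$, then
$$2t^4\ge tx-Kx^2/2\ge tx/2 .$$
So each horizontal segment of length $t/K$ meets $\mathcal A$ in measure at most $4t^3$. Condition (iii) and the tail bound for $S$ give $P(S\in\mathcal A)\prec t^2$. Markov's inequality gives $P(|F(S)|>t^4)\prec t^2$. Hence
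$$E|\partial_1F(S)|^2\le t^2+K^2P(|\partial_1F(S)|\ge t)\prec t^2 .$$
The second coordinate is handled in the same way. ∎

**Lemma 4.** *In each run and for each $W$, the error is a sum of linear functionals on $\mathcal T$,*
$$\widehat L_W-L_W=\mathcal N_0+\sum_{q\le j<J}\mathcal N_j+\mathcal R,$$
*where $\sup_{\|g\|_H\le1}|\mathcal R(g)|\ll\lambda$ and*
$$\mathcal N_0(g)=(\mathbb P_{\rm lead}-E)\{Wg(\check S)\}+Q_1(g)[\widehat\delta_1-\delta].$$
*For every fixed finite family $G=(g_a)$ in $\mathcal T$,*
$$\sum_aE\mathcal N_0(g_a)^2\prec\frac{\|G\|_0^2+\|\nabla G\|_0^2}{n},\qquad\sum_aE\mathcal N_j(g_a)^2\prec\frac{\zeta^{2j}\|\nabla^jG\|_0^2}{n}.\tag{11}$$

*Proof.* By Lemma 2(b) and the choice of $J_1$, the difference
$$L_W(g)-E\{Wg(\check S)\}-\sum_{j=1}^{J_1}Q_j(g)[\delta^j]/j!$$
is $\prec n^{-1}\|g\|_H$. We compare this expansion with (5). Let $(e_a)$ be an $H$-orthonormal basis of $\mathcal T$. A linear functional $\mathcal N$ has squared $H$-dual norm $\sum_a\mathcal N(e_a)^2$.

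*Averaging error.* For $1\le j<J$, put $\mathcal N_j(g)=(\widehat Q_j-Q_j)(g)[\widehat\delta_1,\dots,\widehat\delta_j]/j!$. Given the copies, this is a centered average. For an independent $X$, (9) gives
$$E(|\widehat\delta_l^\top X|^2\mid X)\le2|\delta^\top X|^2+C|X|^2/N .$$
Independence of the copies, (10) and $\epsilon\le\zeta$ give the second bound in (11). The first follows from (9), (10) and $|Q_1(g)|^2\le CE|\nabla g(\check S)|^2$. For $1\le j<q$, Lemma 2(b) and (11) show that $\mathcal N_j$ has dual norm $\prec n^{-1/2}\zeta\ll\lambda$. These terms go into $\mathcal R$.

*The true form satisfies (3), for every $j\ge1$.* For $i\le1$ this follows from the Cauchy–Schwarz inequality and Lemma 2(c). For $i\ge2$, the array consists of boundedly many terms $E\{r(Z)X^{\otimes i}\}$, where $|r|\le|W||\nabla^jg(\check S)||V^\top X|^{j-i}$. With an independent copy $Z'$,
$$|E(rX^{\otimes i})|^2=E\{r(Z)r(Z')(X^\top X')^i\}\le Cp^{i/2}E|\nabla^jg(\check S)|^2 .$$
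Here we used Cauchy–Schwarz and the boundedness of every moment of $X^\top X'/\sqrt p$, which follows from (i) by conditioning on $X'$. Lemma 2(c) now gives (3).

*Constrained estimates.* Let $j\ge J$. For $(g,V)\in\mathcal C$, the summands in $\mathrm{MoM}(g,V)$ have standard deviation $\prec h^{q-j}$. By (8), $\log|\mathcal C|=O(n^\sigma\log n)$. The median bound and a union bound show that $Q_j$ satisfies (4) with probability tending to one.

On that event, $\widehat Q_j$ and $Q_j$ differ by at most $2n^\kappa\epsilon h^{q-j}$ on $\mathcal C$. Constraint (3) with $i=0,1$ bounds their Lipschitz constants in $(g,V)$ by $Cn^\kappa h^{q-j}$, so the estimate extends beyond the nets. Therefore, uniformly in $g$,
$$|(\widehat Q_j-Q_j)(g)[\delta^j]|\prec n^\kappa\epsilon^{j+1}h^{q-j}\|g\|_H\ll\lambda\|g\|_H.\tag{12}$$

*Error from the copies, for $j\ge2$.* Let $Q=Q_j$ if $j<J$, and $Q=\widehat Q_j$ otherwise. In both cases $Q$ satisfies (3) and is independent of the copies. Expand $Q(g)[\widehat\delta_1,\dots,\widehat\delta_j]-Q(g)[\delta^j]$ in the errors $\widehat\delta_l-\delta$.

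By (9), the tensor product of $i$ of these errors has second-moment matrix at most $(C/N)^iI$. A term with $i\ge1$ errors thus has root mean square
$$\prec n^\kappa c_in^{-i/2}\epsilon^{j-i}\|\nabla^jg\|_2\le n^{\kappa-1/2}\zeta\epsilon^{j-2}\|\nabla^jg\|_2 .$$
The inequality uses $n^{\nu/4-1/2}\le\epsilon\le\zeta$ and $c_2/n=n^{-1/2}\zeta$. Since $q\ge3$, Lemma 2(b) gives $\sum_a\|\nabla^je_a\|_2^2\prec h^{-2(j-2)}$. So each term has dual norm $\prec n^{\kappa-1/2}\zeta\ll\lambda$. This accounts for all the errors. ∎

If $\sigma<\nu_*-1/(2J)$, then $\epsilon^Jh^{q-J}\ll\lambda$ for small $\kappa$. Since $|Q_j(g)[\delta^j]|\prec\epsilon^jh^{q-j}\|g\|_H$, the conclusion of (12) then holds with $\widehat Q_j=0$. All other steps take polynomial time.

Let $m_\lambda$ minimize $E[A\{f(S)-m(S)\}^2]+\lambda\|f\|_H^2$ over $\mathcal T_1$, and define $w_\lambda$ likewise. For all $f\in\mathcal T_1$,
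$$L_A(m_\lambda f)+\lambda\langle m_\lambda,f\rangle_H=L_{AY}(f),\qquad L_A(w_\lambda f)+\lambda\langle w_\lambda,f\rangle_H=L_1(f).\tag{13}$$

Multiply $m$ by a smooth cutoff that equals one on $|z|\le\log^2n$ and is supported in the period cell. By (iv) the product has $H$-norm $\prec1$. Its Fourier truncation to $\mathcal T_1$ has $L_2$ error $\prec h^q$. Comparing $m_\lambda$ with this truncation, and using (i) and (iii), gives
$$E\{m_\lambda(S)-m(S)\}^2\prec\lambda,\qquad\|m_\lambda\|_H\prec1,\qquad E|\nabla m_\lambda(S)-\nabla m(S)|^2\prec\lambda^{1/5}.\tag{14}$$
The last bound is Lemma 3 applied to $m_\lambda$ minus the cut-off function. By Lemma 2(b), $m_\lambda$ and its first two derivatives are uniformly $\prec1$. The same bounds hold for $w_\lambda$.

Let $\mathbb H$ be $\mathcal T_1$ with inner product
$$[f,g]=\lambda^{-1}L_A(fg)+\langle f,g\rangle_H .$$
For a run, write $\dot L=\widehat L-L$. Define an operator $\mathcal E$ and vectors $\xi^m,\xi^w$ in $\mathbb H$ by
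$$\lambda[f,\mathcal Eg]=\dot L_A(fg),\qquad\lambda[\xi^m,f]=\dot L_{AY}(f)-\dot L_A(m_\lambda f),\qquad\lambda[\xi^w,f]=\dot L_1(f)-\dot L_A(w_\lambda f).$$

**Lemma 5.** *(a) $\|\mathcal E\|\ll1$.*

*(b) Let $\xi_1,\xi_2$ be vectors of either type from two different runs. Then $\|\xi_1\|_{\mathbb H}=O_p(n)$. If $v$ is independent of the first run and $\|v\|_{\mathbb H}=O_p(1)$, then $[\xi_1,v]=o_p(1)$. If an operator $O$ is independent of the two runs and $\|O\|=O_p(1)$, then $[\xi_1,O\xi_2]=o_p(1)$.*

*Proof.* Let $F=(f_a)$ be an orthonormal basis of $\mathbb H$. By overlap,
$$E|F(S)|^2\le M\lambda\dim\mathbb H\prec h^{2q-2}\le h^4 .$$
By Lemma 2(b), $F$, $\nabla F$ and $\nabla^2F$ are uniformly $\prec1$. Apply Lemma 3, and then move from $S$ to $\check S$ at a cost $\prec\epsilon$. This gives
$$\|F\|_0\prec h,\qquad\|\nabla F\|_0\prec h^{2/5}.\tag{15}$$

We take the parts of Lemma 4 in turn. By Lemma 2(a), $\mathcal R$ contributes $\ll1$ in norm to $\mathcal E$, $\xi^m$ and $\xi^w$.

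Each of the families $(f_a)$, $(m_\lambda f_a)$, $(w_\lambda f_a)$ and $(f_af_{a'})$ satisfies $|G|+|\nabla G|\prec|F|+|\nabla F|$ pointwise. By (11), (15) and (8), $\mathcal N_0$ contributes $\prec\lambda^{-1}n^{-1/2}h^{2/5}\ll1$ in norm.

Now let $q\le j<J$ and $G=(f_af_{a'})$. Leibniz's rule gives
$$|\nabla^jG|\le C\sum_{i=0}^j|\nabla^iF||\nabla^{j-i}F| .$$
By (15) and Lemma 2(b), the terms $i=0,j$ have $\|\cdot\|_0$-norm $\prec h\cdot h^{q-j-1}$. The other terms are uniformly $\prec h^{q-j}$, because $(i+1-q)_++(j-i+1-q)_+\le j-q$ for $0<i<j$. So $\mathcal N_j$ contributes to $\mathcal E$ an operator of Hilbert–Schmidt norm $\prec\lambda^{-1}n^{-1/2}\zeta^jh^{q-j}\ll1$. This proves (a).

For (b), write $\xi=\xi'+\xi''$, where $\xi'$ comes from the $\mathcal N_j$ with $q\le j<J$. We have shown $\|\xi''\|_{\mathbb H}\ll1$. Let $\Gamma$ be the second-moment operator of $\xi'$. By (11), Lemma 2 and (8),
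$$\|\Gamma\|\prec\lambda^{-2}n^{-1}\sum_{q\le j<J}\zeta^{2j}h^{2(q-j)}\ll h .$$
Since $\dim\mathbb H\prec h^{-2}$, it follows that $\|\Gamma\|_{\rm HS}\ll1$ and $E\|\xi'\|_{\mathbb H}^2\le n$. Conditionally on $v$ or on $O$,
$$E[\xi_1',v]^2\le\|\Gamma_1\|\|v\|_{\mathbb H}^2,\qquad E[\xi_1',O\xi_2']^2=\operatorname{tr}(\Gamma_1O\Gamma_2O^*)\le\|O\|^2\|\Gamma_1\|_{\rm HS}\|\Gamma_2\|_{\rm HS}.$$
The first bound also handles $[\xi_1',O\xi_2'']$ and $[\xi_1'',O\xi_2']$. Cauchy–Schwarz handles the remaining terms. ∎

### Main Results

**Proof of Theorem 1.** Put $\eta_t=\widehat m_t-m_\lambda$. By (6) and (13),
$$\eta_t=(I+\mathcal E_0)^{-1}\{(\mathcal E_0-\mathcal E_t)\eta_{t-1}+\xi^m_t\},$$
where the subscripts on $\mathcal E$ and $\xi^m$ identify the run. We have $\|\eta_0\|_{\mathbb H}\prec\lambda^{-1/2}$. By Lemma 5(a), for $r_2$ large enough,
$$\eta^m:=\widehat m-m_\lambda=\sum_{t=1}^{r_2}O_t\xi_t^m+O_p(n^{-2}).\tag{16}$$
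Here $\|O_t\|=O_p(1)$, and $O_t$ depends only on run 0 and on runs after $t$ in this recursion. The error $\eta^w=\widehat w-w_\lambda$ has the same representation in its own runs.

For any functions $f,g$ of $S$,
$$L_1(f)+L_{AY}(g)-L_A(gf)=\bar\mu_k-L_A\{(g-w)(f-m)\}.$$
Let unsubscripted errors refer to the final run, and put
$$\mathcal D=\dot L_1(m_\lambda)+\dot L_{AY}(w_\lambda)-\dot L_A(w_\lambda m_\lambda).$$
Then
$$\begin{aligned}\widehat\mu_k-\bar\mu_k-\mathcal D={}&-L_A\{(w_\lambda-w)(m_\lambda-m)\}-L_A\{(w_\lambda-w)\eta^m\}-L_A\{(m_\lambda-m)\eta^w\}\\&-L_A(\eta^w\eta^m)+\lambda\big\{[\xi^w,\eta^m]+[\xi^m,\eta^w]-[\eta^w,\mathcal E\eta^m]\big\}.\end{aligned}$$

The first term is $\prec\lambda$ by (14). The next two apply fixed linear functionals on $\mathbb H$, of norm $\prec\lambda$, to $\eta^m$ and $\eta^w$. The fourth is a fixed bilinear form of norm at most $\lambda$.

Insert (16) and its analogue. In every resulting summand, the $\xi$'s come from distinct runs, and the accompanying operators involve neither of those runs. Lemma 5(b) therefore shows that the right side is $\prec\lambda\ll n^{-1/2}$.

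In $\mathcal D$ the test functions are fixed and have $H$-norm $\prec1$. By Lemma 4 and (8), only $\mathcal N_0$ contributes at order $n^{-1/2}$. Thus
$$\mathcal D=(\mathbb P_{\rm lead}-E)\{m_\lambda+Aw_\lambda(Y-m_\lambda)\}+\langle V_\lambda,\widehat\Theta_1-\Theta\rangle+o_p(n^{-1/2}),$$
where
$$V_\lambda=E\big(X[(1-Aw_\lambda)\nabla m_\lambda+A(Y-m_\lambda)\nabla w_\lambda]^\top\big)$$
and all functions are evaluated at $\check S$.

By (14) and $|\delta|\prec\epsilon$, these functions and their gradients differ from $m(S)$, $w(S)$ and their gradients by $\ll1$ in $L_2(P)$. All their moments are $\prec1$. By Hölder's inequality, the first term may be replaced by $\mathbb P_{\rm lead}\varphi_k$ at a cost $o_p(n^{-1/2})$. Since $|E(Xr)|\le C(Er^2)^{1/2}$ for any $r$, we also get $|V_\lambda-(\mathbf u_k,\mathbf v_k)|\ll1$ and $|(\mathbf u_k,\mathbf v_k)|\le C$.

Now (9) gives (7) with an average over the main sample. That sample omits only $o(n)$ observations, so (7) follows. The polynomial-time assertion was shown after Lemma 4. ∎

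**Proof of Theorem 2.** By passing to a submodel, assume $\sigma_j<\sigma<\nu_*$ in (a), and $\nu_*<\sigma<\nu$ in (b). For this proof, set
$$p=\lfloor n^\nu\rfloor,\quad s=\lfloor n^\sigma\rfloor-2,\quad\ell=\lfloor(p-2)/s\rfloor,\quad r=(s/n)^{1/2},\quad h=n^{-1/(4q)+\kappa},$$
with a new small $\kappa>0$. Then $\ell\to\infty$ and $s/\ell\to\infty$.

*The laws.* Let $X\sim N(0,I_p)$. Draw $\theta\in\mathbb R^{p-2}$ by placing $s^{-1/2}$ at an independent uniform position in each of $s$ disjoint blocks of length $\ell$, with zeros elsewhere. Put $G=\theta^\top(X_3,\dots,X_p)^\top$ and $U=X_2+rG$.

Take $Y\in\{-1,1\}$. A hidden fair coin assigns each observation to one of two groups.

- In group I, $P(T=1\mid X)=\frac12+\frac14\sin X_1$ and $E(Y\mid X,T)=\frac1{10}\sin U$.
- In group II, $P(T=t,Y=y\mid X)=\frac14\{1+D(X)\chi(t,y)\}$, where $\chi(t,y)=t(1+y)-(1-t)$.

Under the null, $D=0$. The alternatives, specified below, have $\sup|D|\to0$.

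Under the null, symmetry and Gaussian integration by parts show that $\bar\alpha$ is a fixed positive multiple of the first coordinate vector, and that
$$\bar\beta_k=\tfrac1{20}e^{-(1+r^2)/2}(0,1,r\theta^\top)^\top .$$
So $S$ is a well-conditioned rescaling of $(X_1,U)$, and the law belongs to the model. Its PS is $\pi_*=\frac12+\frac18\sin X_1$. Its outcome regressions $m_{0*},m_{1*}$ are bounded by $1/10$ and have bounded derivatives of every order. Its value of $\bar\Delta$ does not depend on $\theta$.

Suppose an alternative leaves $S$ an invertible linear image of $(X_1,U)$, and put $\tau=E(D\mid X_1,U)/4$. Then $E(T\mid S)$ and $E(TY\mid S)$ both increase by $\tau$, while $E\{(1-T)Y\mid S\}$ is unchanged. The change in $\bar\Delta$ is
$$E(\gamma\tau)-E\Big[\tau^2\Big\{\frac{1-m_{1*}}{\pi_*(\pi_*+\tau)}+\frac{m_{0*}}{(1-\pi_*)(1-\pi_*-\tau)}\Big\}\Big]\le E(\gamma\tau)-E\tau^2\tag{17}$$
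for large $n$. Here $\gamma=(1-m_{1*})/\pi_*-m_{0*}/(1-\pi_*)$ has bounded derivatives of every order.

*What group I reveals.* Give the group labels to the statistician and condition on them. Let $\theta,\theta'$ be independent posterior draws given the group I data, and put $R=\theta^\top\theta'\in[0,1]$. We claim that, averaging over those data,
$$P(R\ge t)\le e^{-st/4}\qquad\text{for }t\ge t_0:=14/\ell.\tag{18}$$

Let $P_\circ$ be the group I law with $\sin U$ replaced by $E(\sin U\mid X_2)$. It does not depend on $\theta$. Let $\mathcal L_\theta$ be the likelihood ratio of the group I data relative to $P_\circ$. Given $X_2$, the variable $\sin U$ has variance at most $r^2$. Its Hermite expansion bounds the conditional covariance of the versions at $\theta$ and $\theta'$ by $r^2R$. Hence
$$E_\circ(\mathcal L_\theta\mathcal L_{\theta'})\le(1+r^2R)^n\le e^{sR}.$$

Let $\bar{\mathcal L}$ be the prior mean of $\mathcal L_\theta$, and let $\mathcal K$ be the mean of $\mathcal L_\theta\mathcal L_{\theta'}I(R\ge t)$ under the product prior. Since $\mathcal K\le\bar{\mathcal L}^2$,
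$$P(R\ge t)=E_\circ(\mathcal K/\bar{\mathcal L})\le(E_\circ\mathcal K)^{1/2}.$$
Under the product prior, $sR$ is binomial with parameters $s$ and $1/\ell$. Thus
$$E_\circ\mathcal K\le e^{-st}E_{\rm prior}e^{2sR}\le e^{-st+7s/\ell},$$
which proves (18).

The group I data have the same law under both hypotheses. Under the null, the group II data have one fixed product law. Consequently, the two mixtures merge in total variation if
$$\limsup_n E\big[1+\tfrac32E_X\{D(X)D'(X)\}\big]^{n'}\le1\tag{19}$$
uniformly in the group size $n'\le n$, where $D,D'$ are independent posterior draws. Indeed, the expectation is one plus the mean conditional chi-squared divergence, and $3/2$ is the null mean of $\chi(T,Y)^2$ in group II.

*Alternatives for (a).* Choose a bounded, compactly supported $\psi$ with $E\{G^i\psi(G)\}=0$ for $i<j$ and $E\{G^j\psi(G)\}\ne0$. One choice is the $j$th Legendre polynomial on $[-1,1]$ divided by the normal density. Let $\phi=\partial_1^{q+1}\phi_0$ for a nonzero $\phi_0\in C_c^\infty((0,1)^2)$.

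With independent random signs $\omega_z$ and a small constant $a_0>0$, put
$$a=a_0h^q(h/r)^j,\qquad\Xi(x)=a\sum_{z\in h\mathbb Z^2\cap[0,1]^2}\omega_z\,\phi\Big(\frac{x-z}h\Big),\qquad D(X)=\frac{\Xi(X_1,X_2)}{f_2(X_1,X_2)}\psi(G),$$
where $f_2$ is the standard bivariate normal density. For small $\kappa$,
$$r\ll h,\qquad na^2\ll s,\qquad na^2h\ell^{-j}\ll1.\tag{20}$$
At $\kappa=0$ these relations are exactly $\sigma<\nu_*$, $\sigma>\sigma_j$ and $\nu>\nu_j$.

At the null parameters, the working scores and Hessians are polynomials of degree at most two in $(X_3,\dots,X_p)$. As $j\ge3$, $\psi(G)$ is orthogonal to them. The least false parameters and information matrices are therefore unchanged.

The product of $4\tau$ and the density of $(X_1,U)$ is the compactly supported function $E\{\Xi(x_1,u-rG)\psi(G)\}$. By Taylor's theorem it equals
$$\frac{(-r)^j}{j!}E\{G^j\psi(G)\}\,\partial_2^j\Xi(x_1,u)+O(a_0h^q\,r/h),$$
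and each differentiation costs a factor $1/h$. Hence $\sup|\nabla^i\tau|\le Ca_0h^{q-i}$, so the law belongs to the model when $a_0$ is small. Also $E\tau^2\ge c'h^{2q}$ for some $c'>0$. Integrating by parts $q+1$ times in $x_1$ gives $E(\gamma\tau)=O(h^{2q+1})$. By (17), every alternative lowers $\bar\Delta$ by at least $c'h^{2q}/2$.

The Hermite coefficients of $\psi$ vanish below order $j$, so $|E\{\psi(G)\psi(G')\}|\le CR^j$. The bumps have disjoint supports, and hence
$$E_X(DD')=\sum_z\omega_z\omega_z'b_z,\qquad|b_z|\le Ca^2h^2R^j .$$
Average over the $O(h^{-2})$ signs, using $1+x\le e^x$ and $\cosh x\le\min(e^{x^2/2},e^{|x|})$. The expectation in (19) is at most
$$\exp(Cn^2a^4h^2t_0^{2j})+E\{e^{Cna^2R}I(R>t_0)\}.$$
The first term tends to one by (20). By (18) and (20), the second is at most $Ce^{-st_0/8}$, which tends to zero. This proves (19).

*Alternatives for (b).* Take $D=h^q\cos(U/h)$, with $\kappa$ so small that $h\ll r$ and $nh^{2q}\ll s$. The law of $(T,Y)$ given $X$ now depends only on $(X_1,U)$.

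The remaining Gaussian directions are independent of $(X_1,U,T,Y)$ and centered, so the least false slopes vanish in those directions. In each working model, the other three coefficients solve nonsingular equations that differ from the null equations by $O(h^q)$. Thus $S$ remains a well-conditioned linear image of $(X_1,U)$. Since $D$ has bounded derivatives up to order $q$, both the null and the alternative lie in the submodel of (b).

Here $\tau=D/4$ and $E\tau^2\ge h^{2q}/32$. Integration by parts in $U$ gives $E(\gamma\tau)=O(h^{2q+1})$, so (17) again gives a gap of order $h^{2q}$. The Gaussian characteristic function yields
$$E_X(DD')\le h^{2q}\exp\{-r^2(1-R)/h^2\}.$$
Splitting at $R=1/2$ and using (18), the expectation in (19) is at most
$$\exp\{Cne^{-r^2/(2h^2)}\}+\exp(Cnh^{2q}-s/8)\longrightarrow1 .$$

*Conclusion.* In both cases the null and alternative mixtures merge in total variation, while their values of $\bar\Delta$ are separated by a constant multiple of $h^{2q}=n^{-1/2+2q\kappa}$. Thresholding any estimator halfway across this gap gives a test whose two error probabilities sum to $1-o(1)$. The theorem follows with $c=q\kappa$. ∎
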